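# Same Polynomials, Different Evidence: Bayesian Complexity of Routing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking the two-branch regressor of Mehrabian and Mazloum (2026) into a binary tree gives a hierarchical mixture of linear experts with affine gates. Every tree of height $h$ represents exactly the polynomials of degree at most $h+1$, so its shape acts only through the induced prior. We show that shape nevertheless changes the leading complexity term of the evidence. On linear truth, a greedy procedure on the tree determines the real log canonical threshold $\lambda$ within a factor of two. The least complex tree of each height is the decision list, whose exact threshold grows like $\sqrt{h/2}$. The fewest gates with which a tree can match the threshold $(h+2)/2$ of polynomial regression is exactly $h(h+1)/2$. A comb attains this number and has multiplicity $h(h+1)/2+1$, whereas the complete tree has multiplicity $4$ for every $h\ge2$. Finally, an infinite decision list with uniform covariates has complexity penalty asymptotic to $(\log n)^{3/2}/(3\sqrt{\log2})$ at every polynomial truth. The Gaussian process with the same covariance pays at least order $(\log n)^2$.

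## 1 Introduction

A hierarchical mixture of experts combines its experts through a tree of gates (Jordan and Jacobs, 1994). These models are singular, so their marginal likelihood is governed by the real log canonical threshold (RLCT) $\lambda$ and its multiplicity $m$ (Watanabe, 2009).

Mehrabian and Mazloum (2026) isolate the effect of parameterization in the smallest case. One affine gate with two linear experts represents the quadratics. On linear truth it has $(\lambda,m)=(3/2,2)$, against $(3/2,1)$ for quadratic regression. A single gate thus leaves the $\log n$ penalty intact.

When their block is stacked, the function class depends only on the height of the tree. We ask whether the evidence can tell trees of equal height apart, and how many gates are needed before routing again leaves the $\log n$ penalty intact.

**Contributions.**

- **Every tree.** We give attained bounds on $\lambda$ in terms of height and number of gates, and determine $\lambda$ within a factor of two for every shape (Theorem 5.1).
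- **Exact pairs and a sharp threshold.** We compute $(\lambda,m)$ for lists, combs and complete trees of every height. This identifies $h(h+1)/2$ as the critical number of gates (Theorem 5.2, Corollary 5.3).
- **Infinite depth.** We find the leading term of the evidence, including its constant, for an infinite list (Theorem 6.2).

**Scope.** Inputs are scalar, gates are affine and priors are Gaussian. The finite-tree pairs concern linear truth, which is the most singular case (Proposition 4.1).

## 2 Related Work

The case $h=1$ is due to Mehrabian and Mazloum (2026). Bishop and Svensén (2003) treat hierarchical mixtures by variational inference, and Kanoh and Sugiyama (2022) compare lists with complete trees through tangent kernels. Zwiernik (2011) and Drton et al. (2017) compute RLCTs of latent tree graphical models, in which the tree encodes conditional independence. We know of no earlier RLCT computation for routing trees of arbitrary height.

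The closest methods concern wide networks. Watanabe (2001, 2026) bounds $\lambda$ from above by integrating out the linear weights and shrinking the others. Proposition 4.1 and Lemma 4.2 adapt this idea. For a tanh network with one input, one output and $H$ units, Aoyagi and Watanabe (2005) obtain $\lambda=(H+j^2+j)/(4j+2)$ at zero truth, where $j=\lfloor\sqrt H\rfloor$. Our list formula has a similar form, but our lower bounds on $\lambda$ use the tree structure. Large multiplicities also occur in deep linear networks (Aoyagi, 2024; Tian, 2026).

Fractional powers of $\log(1/\varepsilon)$ appear in small-ball exponents of some smooth Gaussian processes (Aurzada et al., 2009). In our model the exponent $3/2$ is a non-Gaussian effect. We pass from small balls to evidence by the prior-mass and testing method of Ghosal et al. (2000).

## 3 Setup

**Definition 3.1 (Routing tree).** Let $T$ be a finite rooted tree in which every internal node $v$, called a *gate*, has two children $v+$ and $v-$. A leaf $\ell$ outputs $e_\ell(x)=a_\ell+b_\ell x$, and a gate outputs
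$$f_v(x)=(\tfrac12+r_vx)f_{v+}(x)+(\tfrac12-r_vx)f_{v-}(x).$$
The model $f$ is the output of the root. We write $N\ge1$ for the number of gates and $h$ for the largest number of gates on a root-to-leaf path.

Three shapes recur. Each is a single leaf when $h=0$. For $h\ge1$, the $(+,-)$ subtrees of the root are
$$\mathrm{List}_h:(\mathrm{List}_{h-1},\text{leaf}),\qquad \mathrm{Comb}_h:(\mathrm{Comb}_{h-1},\mathrm{List}_{h-1}),\qquad \mathrm{Full}_h:(\mathrm{Full}_{h-1},\mathrm{Full}_{h-1}).$$

Put $z_v=2r_v$, and let $\operatorname{path}(u)$ be the set of gates strictly above a node $u$. With signs recording the route to $u$, define
$$w_u(x)=\prod_{v\in\operatorname{path}(u)}(1\pm z_vx).$$
Then
$$w_v=\tfrac12(w_{v+}+w_{v-}),\qquad f=\sum_\ell2^{-|\operatorname{path}(\ell)|}w_\ell e_\ell.\tag{1}$$
Let $\mathcal P_d$ denote the polynomials of degree at most $d$.

**Proposition 3.2 (Expressivity).** *Every tree of height $h$ represents exactly $\mathcal P_{h+1}$.*

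*Proof.* Clearly $f\in\mathcal P_{h+1}$. If all $z_v=1$, the $w_u$ along a longest path have degrees $0,\dots,h$. By (1), the leaf polynomials then span $\mathcal P_h$, and $\mathcal P_h+x\mathcal P_h=\mathcal P_{h+1}$. □

The data are i.i.d. with $y=q(x)+\xi$, where $x\sim\mathcal N(0,1)$ and the independent noise $\xi\sim\mathcal N(0,\sigma^2)$ has known variance. Write $\|\cdot\|$ for the $L^2$ norm of the covariate law and $K=\|f-q\|^2/(2\sigma^2)$. Under the prior $\Pi$, the gates are independent centered Gaussians with positive variances. Independently, the expert coefficients form a nondegenerate centered Gaussian vector.

**RLCT under the Gaussian prior.** The pair $(\lambda,m)$ is characterized by
$$\mathcal Z(n):=\mathbb E_\Pi e^{-nK}\asymp n^{-\lambda}(\log n)^{m-1}.$$
Since $\Gamma(s)\mathbb E_\Pi K^{-s}=\int_0^\infty n^{s-1}\mathcal Z(n)\,dn$, this agrees with the definition by the leading pole of the zeta function. Constants in $\lesssim$ and $\asymp$ may depend on $T,\Pi,q,\sigma$. Throughout, $L=\log(1/\varepsilon)$.

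## 4 Geometry of the Gate Polynomials

Let $V(z)$ have one column for each node $u$, listing the coefficients of $x,\dots,x^h$ in $w_u$. Let $s_1\ge\dots\ge s_h$ be its singular values, and put $D_k=s_1\cdots s_k$ and $D_0=1$. Define
$$J(\varepsilon)=\int_{[-1,1]^N}\prod_{j=1}^h\min\Big(1,\frac\varepsilon{s_j}\Big)dz=\int_{[-1,1]^N}\min_{0\le k\le h}\frac{\varepsilon^k}{D_k}\,dz.\tag{2}$$

**Proposition 4.1 (Reduction to the gates).** *Let $\varepsilon=n^{-1/2}$. On linear truth, $\mathcal Z(n)\asymp\varepsilon^2J(\varepsilon)$. The pair $(\lambda,m)$ exists, $m\le N+1$, and*
$$J(\varepsilon)\asymp\varepsilon^{2\lambda-2}L^{m-1}.$$
*For every other $q\in\mathcal P_{h+1}$, we have $\mathcal Z(n)\lesssim\varepsilon^2J(\varepsilon)$.*

From now on $(\lambda,m)$ refers to linear truth. Set
$$\Lambda(N)=\min_{k\in\{1,2,\dots\}}\Big(\frac N{2k}+\frac{k+3}4\Big)=\sqrt{N/2}+O(1).$$
The minimum is attained when $k(k-1)/2<N\le k(k+1)/2$. In particular, $\Lambda(k(k+1)/2)=1+k/2$.

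**Lemma 4.2 (Collapsing gates).** *If every root-to-leaf path has at most $i$ gates outside a set $S$ of gates, then $\lambda\le i/2+\Lambda(|S|)$.*

Call nodes $u_0,\dots,u_k$ a *staircase* if each $\operatorname{path}(u_j)$ contains at least $j$ gates outside $\bigcup_{i<j}\operatorname{path}(u_i)$. Write $[x^i]g$ for the coefficient of $x^i$ in $g$.

**Lemma 4.3 (Staircase determinant).** *For a staircase, let $\Delta=\det([x^i]w_{u_j})_{i,j=0}^k$. If the $z_v$ are independent with densities at most $B$, then*
$$\mathbb E|\Delta|^{-p}\le\Big(1+\frac{2B}{1-p}\Big)^{k(k+1)/2},\qquad0<p<1.$$

**Interpretation.** Shrinking all gates to size $\rho$ shrinks the $j$th nonlinear coefficient to size $\rho^j$. With few gates, this is a cheap way to make many coefficients small at once. A staircase prevents the saving by devoting $j$ new gates to the $j$th coefficient.

## 5 Exact Singular Complexity

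Consider the following greedy procedure. At step $j=1,2,\dots$, choose any root-to-leaf path with at least $j$ unmarked gates, and mark the $j$ of them nearest the root. Stop when no such path exists, and let $\kappa$ be the number of completed steps.

**Theorem 5.1 (Every tree).**

(a) $\Lambda(h)\le\lambda\le\min\{\Lambda(N),\,1+h/2\}$.

(b) *For every run of the greedy procedure, $1+\kappa/2\le\lambda\le1+\kappa$.*

(c) *If exactly $b$ gates have two leaf children, then $\lambda\ge\sqrt{N/2}-b/2$. Hence $\lambda\sim\sqrt{N/2}$ along any sequence of trees with $b=o(\sqrt N)$.*

**Theorem 5.2 (Exact pairs).** *For every $h\ge2$, the pairs of the three trees are those in Table 1.*

Table 1: RLCT pairs on linear truth. All four models have function class $\mathcal P_{h+1}$.

| Model | Gates | $\lambda$ | $m$ | Pair at $h=10$ |
|---|---|---|---|---|
| $\mathrm{List}_h$ | $h$ | $\Lambda(h)$ | $3$ if $h$ is triangular, else $2$ | $(3,3)$ |
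| $\mathrm{Comb}_h$ | $h(h+1)/2$ | $1+h/2$ | $h(h+1)/2+1$ | $(6,56)$ |
| $\mathrm{Full}_h$ | $2^h-1$ | $1+h/2$ | $4$ | $(6,4)$ |
| Polynomial regression | none | $1+h/2$ | $1$ | $(6,1)$ |

**Corollary 5.3 (Critical number of gates).** *The smallest number of gates in a tree of height $h$ with $\lambda=1+h/2$ is exactly $h(h+1)/2$.*

*Proof.* If $N<h(h+1)/2$, taking $k=h$ gives $\Lambda(N)<1+h/2$. The comb attains the bound. For $h=1$, use Theorem 5.1(a). □

**Interpretation.** The list minimizes $\lambda$ at a given height and maximizes it at a given number of gates. In the comb, each gate contributes one unit of multiplicity, the most that Proposition 4.1 allows. The two-branch regressor is the comb of height one.

## 6 Bayesian Consequences

Let $Z_n$ be the marginal likelihood and $Z_n^\star$ the likelihood of the truth.

**Theorem 6.1 (Bayes factors at finite height).** *Let $P$ be regression on $\mathcal P_{h+1}$ with the same noise variance and a smooth positive prior density. On linear truth,*
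$$\log\mathrm{BF}_{T:P,n}=\Big(1+\frac h2-\lambda\Big)\log n+(m-1)\log\log n+O_p(1).$$
*For every tree with $h\ge2$, this is at least $3\log\log n+O_p(1)$, with equality for $\mathrm{Full}_h$.*

Now take $x$ uniform on $[-1,1]$ and consider the infinite list
$$f(x)=\sum_{t\ge1}(a_t+b_tx)\big(\tfrac12-r_tx\big)\prod_{i<t}\big(\tfrac12+r_ix\big).\tag{3}$$
All parameters are independent, with $a_t,b_t\sim\mathcal N(0,1)$ and $r_t\sim\mathcal N(0,\tau^2)$. We assume $0<\tau^2<3/4$, so that (3) converges in mean square.

**Theorem 6.2 (Infinite depth).** *Let $q$ be any polynomial.*

(a) *As $\varepsilon\to0$,*
$$\log\Pi(\|f-q\|\le\varepsilon)=-\frac23\sqrt{\frac2{\log2}}\;L^{3/2}+O(L\log L).$$

(b) *Under truth $q$,*
$$\log\frac{Z_n}{Z_n^\star}=-\frac{(\log n)^{3/2}}{3\sqrt{\log2}}+O_p(\log n\,\log\log n).$$

(c) *For some $c>0$, the log Bayes factor of (3) against the centered Gaussian process with the same covariance exceeds $c(\log n)^2$ with probability tending to one.*

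**Intuition.** When the gates are small, the leaf at depth $t$ is damped by about $2^{-t}$. The data therefore see a list of height of order $\log n$, whose threshold has order $\sqrt{\log n}$. The leading constant depends on neither $\tau$ nor the degree of $q$.

## 7 Discussion, Limitations, and Conclusion

At a fixed function class, the shape of a routing tree moves the coefficient of $\log n$ between order $\sqrt h$ and order $h$. Adding gates eventually restores the regular coefficient, but for $h\ge2$ it never reduces the advantage below $3\log\log n$.

**Scope and limitations.** We do not obtain an exact formula for an arbitrary tree, or exact pairs at nonlinear truths. The $O_p(1)$ terms depend on the tree, so large multiplicities need not be visible at practical sample sizes. The proofs use the affine form of the gate and do not cover sigmoid gates or vector inputs.

## References

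M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, 172:106132, 2024.

M. Aoyagi and S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Transactions*, J88-D-II:2112–2124, 2005.

F. Aurzada, I. Ibragimov, M. Lifshits, and J. H. van Zanten. Small deviations of smooth stationary Gaussian processes. *Theory of Probability and Its Applications*, 53:697–707, 2009.

C. Bishop and M. Svensén. Bayesian hierarchical mixtures of experts. *UAI*, 2003.

M. Drton, S. Lin, L. Weihs, and P. Zwiernik. Marginal likelihood and model selection for Gaussian latent tree and forest models. *Bernoulli*, 23:1202–1232, 2017.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531, 2000.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

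M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6:181–214, 1994.

R. Kanoh and M. Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. arXiv:2205.12904, 2022.

A. Mehrabian and M. Mazloum. Routing changes the prior, not the function class: Exact Bayesian complexity of a two-branch regressor. *NeurIPS*, 2026.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

J. Tian. Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414, 2026.

S. Watanabe. Learning efficiency of redundant neural networks in Bayesian estimation. *IEEE Transactions on Neural Networks*, 12:1475–1486, 2001.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

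S. Watanabe. A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397, 2026.

P. Zwiernik. An asymptotic behaviour of the marginal likelihood for general Markov models. *Journal of Machine Learning Research*, 12:3283–3310, 2011.

---

**Appendix roadmap.** Appendix A proves Proposition 4.1, and Appendix B proves the bounds for arbitrary trees. Appendices C and D prove Theorem 5.2. Appendices E and F prove Theorems 6.1 and 6.2.

## A Reduction to the Gates

We identify polynomials with their coefficient vectors. Two finite families are *equivalent* if each member of either is a linear combination of the other family, with coefficients bounded uniformly in $z$. Equivalent families have comparable singular values.

Let $\bar V$ be $V$ with the row of constant coefficients restored. The root polynomial is $1$, so $\bar V$ is equivalent to $\operatorname{diag}(1,V)$. Hence
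$$D_h\asymp\text{the largest absolute }(h+1)\times(h+1)\text{ minor of }\bar V.\tag{4}$$

**Lemma A.1 (Piecewise linear Laplace integral).** *Let $C\subset\mathbb R^N$ be a full-dimensional closed polyhedral cone. Let $E$ be a maximum of finitely many affine functions that tends to infinity in $C$. If $E$ has minimum $\mu$ on $C$, attained on a set $F$ of dimension $d$, then $L^N\int_Ce^{-LE(a)}da\asymp e^{-\mu L}L^d$.*

*Proof.* By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $E$ is also Lipschitz, $E-\mu\asymp\operatorname{dist}(\cdot,F)$ on $C$. The points of $C$ within distance $t$ of $F$ have volume $\asymp t^{N-d}$ for $t\le1$ and $O(t^N)$ for $t\ge1$. Integrating in $t$ gives the claim. □

**Proof of Proposition 4.1.**

*Step 1: Integrating out the experts.* Let $A(z)$ have columns $w_\ell$ and $xw_\ell$, over all leaves, with singular values $\sigma_j$. For linear $q$, (1) gives $f-q=A(z)c$, where $c$ lists the coefficients of $2^{-|\operatorname{path}(\ell)|}(e_\ell-q)$. We have $K\asymp|Ac|^2$. The density of $c$ lies between constant multiples of two centered isotropic Gaussian densities. Gaussian integration gives, uniformly in $z\in\mathbb R^N$,
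$$\mathbb E[e^{-nK}\mid z]\asymp\Psi(z):=\prod_{j=1}^{h+2}\min(1,\varepsilon/\sigma_j).$$
For nonlinear $q$, the vector $Ac$ is shifted by a constant. Completing the square shows that the upper bound still holds.

*Step 2: Restricting to a cube.* For $R\ge1$, we have $A(z)=\operatorname{diag}(R^{-j})_{j=0}^{h+1}A(Rz)\Gamma$, where $\Gamma$ is diagonal with entries $1$ or $R$. Hence $\Psi(Rz)\le R^{h+2}\Psi(z)$, and
$$\int_{[-R,R]^N}\Psi\le R^{N+h+2}\int_{[-1,1]^N}\Psi.$$
Summing over dyadic $R$ against the Gaussian tails gives $\mathbb E\Psi\asymp\int_{[-1,1]^N}\Psi$.

*Step 3: Removing the linear part.* On the cube, the columns of $A$ are equivalent to $\{1,x\}\cup\{x(w_u-1)\}_u$. One direction follows from (1). The other follows from $w_\ell=1+\sum_{v\in\operatorname{path}(\ell)}\pm z_vxw_v$. The second family has singular values $1,1,s_1,\dots,s_h$. Thus $\mathbb E\Psi\asymp\varepsilon^2J$.

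*Step 4: Existence of the pair.* The sum of the squared $k\times k$ minors of $V$ is a nonzero polynomial comparable to $D_k^2$. Apply simultaneous resolution of singularities (Watanabe, 2009, Chapter 2) to these polynomials and to the functions $1\pm z_v$. It provides a proper analytic map, invertible off their zeros, under which each of them and the Jacobian is locally a monomial times a unit. By compactness, $J$ is comparable to a finite sum of integrals
$$\int_{[0,1]^N}y^\beta\min_k\varepsilon^ky^{-\alpha_k}\,dy,\qquad\alpha_0=0.$$
Substitute $y_i=\varepsilon^{a_i}$. Lemma A.1 gives $J\asymp\varepsilon^\mu L^d$ for some $\mu$ and some $d\le N$. □

## B Bounds for Every Tree

Since $\min(1,t)\le t^p$ for $0<p<1$, (2) implies
$$J(\varepsilon)\le\varepsilon^{kp}\int_{[-1,1]^N}D_k^{-p}\,dz.\tag{5}$$
If $T'$ arises from $T$ by replacing subtrees with leaves, the columns of $V_{T'}$, padded with zeros, are columns of $V_T$. Therefore
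$$J_T\lesssim J_{T'}.\tag{6}$$
Swapping the children of a gate only changes the sign of its parameter.

**Proof of Lemma 4.2.** Fix $k$ and restrict to $|z_v|\le\rho:=\varepsilon^{1/k}$ for $v\in S$. Row $j$ of $V$ is then $O(\rho^{(j-i)_+})$. The value $s_j$ is at most the norm of $V$ with its first $j-1$ rows deleted, so $s_j\lesssim\rho^{(j-i)_+}$. Hence
$$J\gtrsim\rho^{|S|}\,\varepsilon^i\prod_{l=1}^{k-1}\frac\varepsilon{\rho^l}=\varepsilon^{|S|/k+i+(k-1)/2}.$$
This also holds when $i+k-1>h$, because the surplus factors are at most $1$. Minimize over $k$. □

**Proof of Lemma 4.3.** Put $C_p=1+2B/(1-p)$. For a single gate and constants $\alpha,\beta$,
$$\mathbb E|\alpha z_v+\beta|^{-p}\le C_p|\alpha|^{-p}.\tag{7}$$
Write $\Delta_j$ for the determinant of $u_0,\dots,u_j$, so that $\Delta_0=1$. Choose a set $I$ of $k$ gates in $\operatorname{path}(u_k)$ that lie on no earlier path. Their parameters occur only in the last column, so $\Delta_k$ is affine in each of them.

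The coefficient of $\prod_{v\in I}z_v$ in $w_{u_k}$ is $\pm x^k$ plus higher powers of $x$. Its coefficient in $\Delta_k$ is therefore $\pm\Delta_{k-1}$. Applying (7) successively to the gates of $I$ gives $\mathbb E|\Delta_k|^{-p}\le C_p^k\,\mathbb E|\Delta_{k-1}|^{-p}$. Induction finishes the proof. □

**Proof of Theorem 5.1.** (a) The lower bound follows from (6) and the list computation in Appendix C. Lemma 4.2, with $S$ the set of all gates, gives $\lambda\le\Lambda(N)$. Since all $s_j\lesssim1$, we have $J\gtrsim\varepsilon^h$, so $\lambda\le1+h/2$.

(b) At every step the marked set is closed under taking ancestors. Let $u_0$ be the root, and let $u_j$ be a child of the lowest gate marked at step $j$. These nodes form a staircase, and its determinant is a $\kappa\times\kappa$ minor of $V$. Lemma 4.3 and (5) give $J=O(\varepsilon^{\kappa p})$ for every fixed $p<1$. Hence $\lambda\ge1+\kappa/2$.

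At termination, $\kappa(\kappa+1)/2$ gates are marked and every path has at most $\kappa$ unmarked gates. Lemma 4.2 gives $\lambda\le\kappa/2+(1+\kappa/2)$.

(c) The gates are covered by $b$ root-to-leaf paths, so $N\le\kappa(\kappa+1)/2+b\kappa$. Thus $\kappa\ge\sqrt{2N}-b-\frac12$, and (b) applies. □

## C The Decision List

Number the gates from the root and put $w_j=\prod_{i\le j}(1+z_ix)$. The other nodes carry $2w_{j-1}-w_j$. So $V$ is equivalent to the triangular matrix with columns $w_j-1$, and
$$D_h\asymp\prod_{i=1}^h|z_i|^{h+1-i}.\tag{8}$$
Let $1\ge\rho_1\ge\dots\ge\rho_h>0$ be the sorted values of the $|z_i|$.

*Step 1: $s_k\gtrsim\rho_k^k$ for every $k$.* Fix a small $\delta$ depending only on $h$. One of the $h+1$ intervals $[\delta^{t+1}\rho_k,\delta^t\rho_k)$, $0\le t\le h$, contains no $|z_i|$. Put $\rho=\delta^t\rho_k$ for that $t$. Every gate is either *large*, with $|z_i|\ge\rho$, or satisfies $|z_i|<\delta\rho$.

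Let $i_1<\dots<i_k$ be the first $k$ large gates, and put $g_j=\prod_{l\le j}(z_{i_l}/\rho)$. Then $|g_j|\ge1$, and coefficientwise
$$g_j^{-1}w_{i_j}(y/\rho)=\prod_{l\le j}\Big(y+\frac\rho{z_{i_l}}\Big)+O(\delta).$$
The coefficients of $y,\dots,y^k$ in these $k$ polynomials form a matrix $U$ within $O(\delta)$ of a bounded unitriangular matrix. For small $\delta$, $U^{-1}$ is uniformly bounded. The corresponding submatrix of $V$ is $\operatorname{diag}(\rho^i)\,U\operatorname{diag}(g_j)$. Its least singular value is $\gtrsim\rho^k\gtrsim\rho_k^k$, as claimed.

*Step 2: Reduction to an ordered integral.* On the region $|z_1|\le\dots\le|z_h|$, (8) reads $\prod_js_j\asymp\prod_j\rho_j^j$. By Step 1, $s_j\asymp\rho_j^j$ there for every $j$. Use this region for the lower bound on $J$, and Step 1 for the upper bound. With $\rho_j=\varepsilon^{a_j}$, we obtain
$$J\asymp L^h\int_{0\le a_1\le\dots\le a_h}e^{-LE(a)}da,\qquad E(a)=\sum_{j=1}^h\big[a_j+(1-ja_j)_+\big].$$

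*Step 3: The minimizers.* Write $h=k(k-1)/2+t$ with $1\le t\le k$. Put $\theta_j=1$ for $j<k$, $\theta_k=t/k$, and $\theta_j=0$ for $j>k$. The partial sum $P_i=\sum_{j\le i}(j\theta_j-1)$ equals $i(i-1)/2$ for $i<k$ and $h-i$ for $i\ge k$. The inequalities $(1-ja_j)_+\ge\theta_j(1-ja_j)$ and summation by parts give
$$E(a)\ge k-1+\frac tk+\sum_{i=1}^{h-1}P_i(a_{i+1}-a_i).$$
Equality holds at $a_j\equiv1/k$. Hence $\min E=k-1+t/k=2\Lambda(h)-2$, and $\lambda=\Lambda(h)$.

Let $h\ge2$, so that $k\ge2$. Then $P_1=0$, and $P_i>0$ for $2\le i<h$. The minimizers are therefore the points with $0\le a_1\le a_2=\dots=a_h$ at which all the inequalities involving $\theta_j$ are equalities.

- If $t<k$, this forces $a_2=1/k$. The minimizing set has dimension $1$.
- If $t=k$, then $h\ge k+1$, and the condition is $1/(k+1)\le a_2\le1/k$. The dimension is $2$.

Lemma A.1 gives $m=2$ and $m=3$, respectively. □

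## D The Comb and the Complete Tree

We use one lower bound twice. Suppose that $D_h\lesssim\pi(z)$ on a region $\Omega$ of the cube. Since $\varepsilon^k/D_k\gtrsim\varepsilon^{h-1}$ for $k<h$, (2) gives
$$J\gtrsim\varepsilon^h\int_{\Omega\cap\{\pi\ge\varepsilon\}}\frac{dz}{\pi(z)}.\tag{9}$$

### D.1 The Comb

*Step 1: A factorized minor.* Let $\alpha$ be the root parameter of $\mathrm{Comb}_h$, and let $\beta_1,\dots,\beta_{h-1}$ be the parameters of the list attached to it. Put
$$t_j(x)=(1-\alpha x)\prod_{l\le j}(1+\beta_lx),\qquad0\le j\le h-1.$$
Select $h+1$ leaves recursively: those selected in the subcomb, together with the leaf carrying $t_{h-1}$. At $h=0$, select the only leaf. Let $Q_h$ be the corresponding maximal minor of $\bar V$. Reducing $t_{h-1}$ modulo $(1+\alpha x)\mathcal P_{h-1}$ gives
$$|Q_h|=|Q_{h-1}|\,\big|\alpha^ht_{h-1}(-1/\alpha)\big|=2|Q_{h-1}|\,|\alpha|\prod_{l<h}|\beta_l-\alpha|.\tag{10}$$

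*Step 2: Upper bound.* For every $c$, we have $\int_{-1}^1|z-c|^{-p}dz\le2/(1-p)$. Integrating first over the $\beta_l$, then over $\alpha$, then over the subcomb gives $\int|Q_h|^{-p}\le(2/(1-p))^N$. Now (4) and (5), with $p=1-1/L$, give $J\lesssim\varepsilon^hL^N$.

*Step 3: A region where this minor dominates.* Let $\omega$ be the product of the subcomb's parameters, with $\omega=1$ when $h=1$. Define $\Omega_h$ recursively by requiring those parameters to lie in $\Omega_{h-1}$ and
$$0<\alpha\le\omega,\qquad2\alpha\le\beta_l\le\omega\quad(l<h).$$
By (10), $|Q_h|\asymp\prod_vz_v$ on $\Omega_h$. We claim that, on $\Omega_h$, every $w_u$ is a bounded combination of the selected polynomials.

For nodes of the subcomb this follows by induction. For $t_j$, put $c=t_j(-1/\alpha)/t_{h-1}(-1/\alpha)$. Since $|1-\beta_l/\alpha|\ge1$, we have $|c|\le1$. Moreover,
$$t_j-c\,t_{h-1}=(1+\alpha x)(1-c+g),$$
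where $g\in\mathcal P_{h-1}$ has coefficients $O(\omega)$. The subcomb's selected polynomials have bounded coefficients and determinant $\asymp\omega$. By Cramer's rule, $g$ is a bounded combination of them. So is the constant $1$, by induction. This proves the claim for $t_j$. The remaining nodes carry $2t_{j-1}-t_j$ or $1=\frac12(1+\alpha x+t_0)$, so the claim holds.

*Step 4: Lower bound.* By the claim and (4), $D_h\lesssim\prod_vz_v$ on $\Omega_h$. In the coordinates $a_v=\log(1/z_v)$, the set $\Omega_h$ contains a translate of a cone with nonempty interior, since its inequalities can be made strict by choosing the coordinates successively. Its intersection with $\{\sum_va_v\le L\}$ therefore has volume $\gtrsim L^N$. By (9), $J\gtrsim\varepsilon^hL^N$. Thus $(\lambda,m)=(1+h/2,N+1)$. □

### D.2 The Complete Tree

*Upper bound.* Let each gate choose a preferred child, independently and uniformly. The gates reached from the root with at most one non-preferred step form a copy of $\mathrm{Comb}_h$. A gate with $l$ gates above it belongs to this copy with probability $\nu_l=(l+1)2^{-l}$.

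By (10), the minor of the copy has one linear factor for each of its gates $u$. That factor is $z_u$, or $z_u\pm z_v$ for a proper ancestor $v$. By (4), every copy gives a lower bound on $D_h$. Taking the geometric mean over copies yields
$$D_h\gtrsim\prod_u\prod_i|z_u-c_{u,i}|^{\nu_{u,i}},\qquad\sum_i\nu_{u,i}=\nu_{|\operatorname{path}(u)|},$$
where each $c_{u,i}$ depends only on the ancestors of $u$.

Integrate the $(-p)$th power from the deepest gates upward. By Hölder's inequality, a gate at depth $l$ contributes at most $2/(1-p\nu_l)$, uniformly in its ancestors. Now $\nu_0=\nu_1=1$, while $\nu_l\le3/4$ for $l\ge2$. Only three gates have depth at most one, so $\int D_h^{-p}\lesssim(1-p)^{-3}$. With $p=1-1/L$, (5) gives $J\lesssim\varepsilon^hL^3$.

*Lower bound.* Let $\alpha$ be the root parameter and $\beta,\gamma$ those of its children. For each leaf, the reversed polynomial $y^hw_\ell(1/y)$ is $(y+\alpha)(y\pm\beta)$ or $(y-\alpha)(y\pm\gamma)$ times a polynomial with bounded coefficients. Modulo $y^2$, it is therefore a bounded combination of
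$$\alpha y,\qquad\beta(y+\alpha),\qquad\gamma(y-\alpha).$$
By (1), the same holds for every node. The pairwise determinants of these three vectors are, up to sign, $\alpha^2\beta$, $\alpha^2\gamma$ and $2\alpha\beta\gamma$.

On the region $0<\alpha\le\min(\beta,\gamma)$, all $2\times2$ minors of the last two rows of $\bar V$ are thus $O(\alpha\beta\gamma)$. Laplace expansion and (4) give $D_h\lesssim\alpha\beta\gamma$ there. By (9), $J\gtrsim\varepsilon^hL^3$. Hence $(\lambda,m)=(1+h/2,4)$. □

## E Evidence at Finite Height

**Proof of Theorem 6.1.** Let $\|\cdot\|_n$ be the empirical norm, and put $t=\sqrt n\|f-q\|_n/\sigma$. Let $\chi=O_p(1)$ be the length of the projection of $(\xi_i/\sigma)_i$ onto the evaluations of $\mathcal P_{h+1}$. The log likelihood ratio of $f$ to $q$ is within $\chi t$ of $-t^2/2$. It therefore lies between $-\chi^2/2-t^2$ and $\chi^2-t^2/4$.

The empirical Gram matrix converges. So, with probability tending to one, $nK\le t^2\le4nK$ for all $f$, and
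$$e^{-\chi^2/2}\mathcal Z(4n)\le Z_n/Z_n^\star\le e^{\chi^2}\mathcal Z(n/4).$$
Subtracting the usual Laplace expansion for the $(h+2)$-dimensional model $P$ gives the formula. The last assertion follows from (6), which gives $J_T\gtrsim J_{\mathrm{Full}_h}$. □

## F The Infinite List

Put $v_t=(1-z_tx)w_{t-1}$, so that $f=\sum_t2^{-t}v_te_t$. Let $F_H$ be the sum of the first $H$ terms. The terms are orthogonal under $\Pi$, so
$$\mathbb E\|f-F_H\|^2\lesssim(\tfrac14+\tau^2)^H.\tag{11}$$
Set $k_0=\sqrt{2L/\log2}$. Part (a) asserts that the log probability is $-\frac23k_0L+O(L\log L)$.

### F.1 Upper Bound on the Prior Mass

Let $k=\lfloor k_0\rfloor$. The leaves at depths $d_j=1+j(j+1)/2$, $0\le j\le k$, form a staircase with determinant $\Delta$. Condition on all parameters except the intercepts of these leaves.

Two intercept vectors that both give $\|f-q\|\le\varepsilon$ produce functions differing by some $g\in\mathcal P_d$, where $d=d_k$ and $\|g\|\le2\varepsilon$. Expansion in Legendre polynomials gives $\|g\|_\infty\le(d+1)\|g\|$. Iterating Markov's inequality $\|g'\|_\infty\le d^2\|g\|_\infty$ then gives
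$$|[x^i]g|\le2\varepsilon(d+1)^{2k+1},\qquad i\le k.$$
The linear map from the intercepts to these $k+1$ coefficients has determinant $2^{-\sum_jd_j}\Delta$. So the admissible intercepts have volume at most $M/|\Delta|$, where
$$M=\big(4\varepsilon(d+1)^{2k+1}\big)^{k+1}2^{\sum_jd_j}.$$
Here
$$\log M=-kL+\tfrac{\log2}6k^3+O(L\log L)=-\tfrac23k_0L+O(L\log L).$$
The intercepts have joint density at most $1$, so $\Pi(\|f-q\|\le\varepsilon)\le M^p\,\mathbb E|\Delta|^{-p}$. Take $p=1-1/k$. Lemma 4.3 bounds the expectation by $e^{O(L\log L)}$, which proves the upper bound.

### F.2 Lower Bound on the Prior Mass

First let $q$ be linear. Put $k=\lceil k_0\rceil+2$ and $H=k(k+1)/2$. With $\tilde f$ an independent copy of $f$,
$$f-q=G+2^{-H}w_H(\tilde f-q),\qquad G=\sum_{t\le H}2^{-t}v_t(e_t-q).$$

*Step 1: The gates.* Split the first $H$ gates into consecutive blocks of sizes $1,\dots,k$. Require $|z_t|\le2^{j-k}/H$ in block $j$. Since $\sum_jj(k-j)=(k^3-k)/6$, this event has log probability $-\frac{\log2}6k^3+O(k^2\log k)$. On it, $\|w_H\|_\infty\le e$, and for $t$ in block $j$,
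$$\big|[x^i]\,2^{-t}v_t\big|\le2^{-j(j-1)/2-i(k-j)}\le2^{-k(k-1)/2+(k-i)_+^2/2}.$$
For $i\le k$, the second inequality follows from the identity
$$j(j-1)+2i(k-j)=k(k-1)-(k-i)(k-i-1)+(j-i)(j-i-1).$$
For $i>k$, it follows by monotonicity in $i$.

*Step 2: The experts.* Put $\eta=\sqrt{2H}\,2^{-k(k-1)/2}$. Given such gates, $[x^i]G$ is Gaussian with standard deviation at most $\eta\,2^{(k+1-i)_+^2/2}$.

For a centered Gaussian vector, Šidák (1967) gives $\mathbb P(\max_i|X_i|\le\eta)\ge\prod_i\mathbb P(|X_i|\le\eta)$. When $q=0$, all $H+2$ coefficients of $G$ are therefore at most $\eta$ in modulus with conditional probability at least
$$2^{-H-2}\,2^{-\sum_i(k+1-i)_+^2/2}=\exp\Big(-\tfrac{\log2}6k^3-O(k^2)\Big).$$
Shifting a standard Gaussian vector by $c$ multiplies the probability of a symmetric set by at least $e^{-|c|^2/2}$. A general linear $q$ thus costs only a further factor $e^{-O(H)}$.

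*Step 3: The remainder.* Independently, $\|\tilde f-q\|\le C$ with probability at least $1/2$ for some constant $C$. Our choice of $k$ gives $2^{-k(k-1)/2}\le\varepsilon2^{-k_0}$. On the three events and for small $\varepsilon$,
$$\|f-q\|\le(H+2)\eta+eC2^{-H}\le\varepsilon.$$
Their joint log probability is at least $-\frac{\log2}3k^3-O(k^2\log k)=-\frac23k_0L-O(L\log L)$.

*Step 4: Polynomial truth.* By Proposition 3.2, $q$ is the output of some $\mathrm{List}_s$. Let $\tilde q$ be the expert at its last $+$ leaf. The infinite list replaces that leaf by an independent copy $\tilde f$. For a small constant $c$, it suffices that the other $3s$ parameters lie within $c\varepsilon$ of their representing values and that $\|\tilde f-\tilde q\|\le c\varepsilon$. The additional cost in log probability is $O(L)$. This completes part (a). □

### F.3 From Prior Mass to Evidence

Let $R(f)$ be the likelihood ratio of $f$ to $q$, and let $P_f$ be the law of the sample under $f$.

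*Lower bound.* Put $B=\{\|f-q\|\le n^{-1/2}\}$. For $f\in B$, we have $\mathbb E_q|\log R(f)|\le1/(2\sigma^2)+1/\sigma$. Jensen's inequality under $\Pi(\cdot\mid B)$ gives
$$\log(Z_n/Z_n^\star)\ge\log\Pi(B)+O_p(1).$$

*Upper bound.* Put $H=\lceil\log^2n\rceil$, $D=H+2$ and $\delta=n^{-1/2}\log^2n$. Let $\mathcal E$ be the event that

1. $\|g\|_n^2\ge\frac12\|g\|^2$ for all $g\in\mathcal P_{H+1}$, and
2. the projection of $((y_i-q(x_i))/\sigma)_i$ onto the evaluations of $\mathcal P_{H+1}$ has length at most $\sqrt{2D}$.

In the orthonormal Legendre basis, the empirical Gram matrix has mean squared Frobenius error at most $D^4/n$. Together with the law of large numbers for $\chi^2_D$, this gives $P_q(\mathcal E)\to1$.

Suppose $\|F_H-q\|\ge\delta$. Under $P_{F_H}$, given a design satisfying condition 1, the vector in condition 2 has mean of length at least $\log^2n/(\sqrt2\sigma)$. A one-dimensional Gaussian tail bound gives $P_{F_H}(\mathcal E)\le e^{-c\log^4n}$.

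For every $f$, Pinsker's inequality gives $|P_f(\mathcal E)-P_{F_H}(\mathcal E)|\le\sqrt n\|f-F_H\|/(2\sigma)$. Using (11) to bound this term and $\Pi(\|f-F_H\|>\delta)$, we obtain
$$\mathbb E_q\Big[\mathbf 1_{\mathcal E}\frac{Z_n}{Z_n^\star}\Big]=\int P_f(\mathcal E)\,d\Pi\le\Pi(\|f-q\|\le2\delta)+e^{-c'\log^2n}.\tag{12}$$
Markov's inequality gives the upper bound. For both radii $n^{-1/2}$ and $2\delta$, we have $L=\frac12\log n+O(\log\log n)$. Part (b) now follows from part (a). □

### F.4 The Gaussian Comparison

The covariance of (3) is
$$(1+xx')\sum_{t\ge1}\big(\tfrac14+\tau^2xx'\big)^t=\sum_{j\ge0}c_j(xx')^j,\qquad c_j\asymp(4\tau^2/3)^j.$$
The corresponding Gaussian process is $\sum_j\sqrt{c_j}\,\zeta_jx^j$, with independent standard normal $\zeta_j$.

Condition on the $\zeta_j$ with $j>k$. By Legendre expansion, a polynomial of degree at most $k$ and norm at most $2\varepsilon$ has coefficients at most $C^k\varepsilon$. The prior mass of any $\varepsilon$-ball is therefore at most $(C_1^k\varepsilon)^{k+1}$ for some $C_1>1$. Taking $k=\lfloor L/(2\log C_1)\rfloor$ bounds it by $e^{-cL^2}$.

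The truncation error of this series also decays geometrically, so (12) applies. With probability tending to one, its evidence is at most $Z_n^\star e^{-c\log^2n}$ for some $c>0$. Comparison with part (b) proves part (c). □
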